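# Algorithmic Hiring without Quotas: Ordering the Shortlist to Meet Any Diversity Target

Claude

*Autonomous unpublished manuscript*

## Abstract

A balanced shortlist need not produce balanced hires, and the shortfall grows with the agreement between the screening algorithm and the hiring manager. We show that the shortfall disappears when the shortlist is handed over gradually. In a *rolling shortlist*, the algorithm shows candidates one at a time and positions open along the way. The manager fills each position with anyone she has seen. For every manager and every target vector of individual hiring probabilities, a lottery over orders meets the target exactly. The same policy makes nearly full use of what the manager learns in interviews. With $m$ positions and independent scores, its quality per hire is within $O(m^{-1/2})$ of the best rule that sees all her scores and meets the target. The gap is $O(m^{-2/3})$ for Gaussian and similar noise. The exponent $2/3$ cannot be improved by any schedule or any system of headcount quotas on disjoint groups fixed in advance, whereas ordinary shortlists can lose a constant per hire. A sorting rule that observes only past hires attains these guarantees in the long run against an unknown, strategic manager with linear bias.

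## 1 Introduction

Firms that want more diverse hires often intervene at the shortlist and leave the final decision to a manager. Such *soft* policies stand in for *hard* ones, which impose hiring quotas or different standards for different candidates. The basic question is how much of a hard policy a soft one can reproduce.

Parasurama and Ipeirotis (2025) give a discouraging answer for *equal selection*, the rule that shortlists as many women as men. The additional women have lower screening scores. A manager who agrees with the algorithm passes over them, even if she ignores gender. In their counterfactual estimates, women make up 50% of the shortlist and 41% of the finalists. They recommend screening algorithms that differ from the manager and support one such design by simulation. They do not determine which outcomes a screener can guarantee or at what cost in quality. They also leave open what happens when the manager adapts.

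We answer these questions for a screener that also controls *when* each candidate is shown. The shortlist grows over time, and positions open at specified moments. Nobody is withdrawn from consideration, no score is adjusted, and no extra interviews are needed. We obtain three main findings:

1. **Order gives complete control over the composition of hires.** Any individual hiring probabilities can be met exactly, for any manager (Proposition 1). In the baseline model of Parasurama and Ipeirotis, showing the shortlist from the lowest score to the highest gives women an expected share of at least one half, at every level of agreement (Proposition 2).
2. **This control costs a vanishing amount of quality relative to hard policies.** The manager hires nearly the same people that a hard policy with a separate cutoff for each candidate would hire (Proposition 3). The rate is optimal (Proposition 5). Against ordinary group quotas and group-level bias, there is no loss at all (Proposition 4).
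3. **The order can be learned from hiring decisions alone,** even if the manager tries to manipulate the algorithm (Proposition 6).

**Our Contributions.** Control alone is easy: the algorithm could show exactly $m$ candidates for $m$ positions. But that discards everything the manager learns. Our main result, Propositions 1 and 3 together, is that exact control is compatible with asymptotically full use of her information. The key step is a loss bound that holds for *every* order, which leaves the order free to fix the composition. The bound does not depend on the number of protected groups or on how they overlap.

Section 2 reviews earlier work. Section 3 gives the model, the results and their design implications, and Section 4 concludes. Proofs are in Appendix A.

## 2 Related Work

Work on fair pipelines shows that fairness at one stage need not survive later stages (Bower et al. 2017; Dwork and Ilvento 2019), and designs promotion rules that restore it (Blum, Stangl and Vakilian 2022). Parasurama and Ipeirotis (2025) identify human–algorithm agreement as a cause of the failure. Their 2026 paper shows that excessive agreement can also make screening worse for quality than random shortlisting. In both papers the manager applies one cutoff to the whole shortlist. Our contribution is a policy that keeps the same manager and the same scores, and approaches the best combination of those scores subject to parity.

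In the theory of soft affirmative action, Kleinberg and Raghavan (2018) and Celis, Mehrotra and Vishnoi (2020) show that representation constraints on shortlists and rankings can offset implicit bias. Fershtman and Pavan (2021) show that enlarging the minority pool can backfire in sequential search. Aminian, Manshadi and Niazadeh (2025) solve search problems with demographic constraints when the planner also makes the final selection. Order is known to matter both in screening (Alvarez, Mastropietro and Ruggieri 2023) and in reserve systems (Dur et al. 2018). We determine how much it can achieve.

The closest work is on delegation. Frankel (2021) studies contracts that restrict a biased manager's acceptance rate at each test score. Our hard benchmark is a candidate-by-candidate version of those contracts. The idea that fixing choice frequencies neutralizes bias comes from this literature (Jackson and Sonnenschein 2007; Frankel 2014). Agarwal and Brown (2022) use lotteries over menus to steer an agent's choice frequencies, for high-entropy targets and preference scores bounded away from zero. We obtain every target for every chooser with menus that only expand, and we find the optimal order of the quality loss.

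Several of our tools are classical. The pace is systematic sampling (Madow 1949). The separation argument is the one Derks (1992) uses for Weber's (1988) theorem on the core. The learning rule is an instance of Blackwell's (1956) approachability strategy. The cube root arises from the balance of noise and drift familiar from Kim and Pollard (1990).

## 3 Theoretical Framework and Implications

### 3.1 Model Setup

A firm has $m\ge1$ positions and a shortlist of $n\ge m$ candidates, produced by any screening rule. Candidate $i$ has true quality $Q_i$ and receives a score $H_i$ from the manager. The algorithm observes neither. Unless stated otherwise, we condition on everything the algorithm knows. Its random draws are independent of scores and qualities. We write $T$ for the set of hires.

**Rolling Shortlists.** A *schedule* consists of an order of the candidates and a *pace* of integers $0=c_0\le c_1\le\dots\le c_n=m$ with $c_j\le j$. Step $j$ has two stages:

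1. *Presentation.* The algorithm shows the $j$th candidate.
2. *Hiring.* The manager fills $c_j-c_{j-1}$ positions with any candidates who have been shown and not yet hired.

An ordinary, or *static*, shortlist is the case in which all positions open at the same step.

A *manager* is any rule for making these choices. It may be random and may depend on scores, group labels and the whole schedule. The *score-maximizing* manager always takes the highest available score.

**Targets.** A *target* is a vector $x\in[0,1]^n$ with $\sum_i x_i=m$, where $x_i$ is the desired probability of hiring $i$. Any requirement on the expected composition of hires is a requirement on $x$. Given an order, let $X_j$ be the sum of the targets of its first $j$ candidates. Unless stated otherwise, we use the *proportional pace*

$$c_j=\lfloor X_j+U\rfloor,\qquad U\text{ uniform on }[0,1).$$

For example, with 36 candidates, 7 positions and equal targets, a position opens after about every fifth candidate.

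**The Gaussian Model.** In the model of Parasurama and Ipeirotis (2025), applicants are independent and each is a woman with probability $p_a<1/2$. Quality, the screening score $S$ and the manager's score are jointly Gaussian with unit variances and

$$\theta^S=\operatorname{Corr}(Q,S),\qquad \theta^H=\operatorname{Corr}(Q,H),\qquad \theta=\operatorname{Corr}(S,H).$$

Means and correlations may depend on gender; in the *baseline* model they do not. Equal selection shortlists women with $S>\tau_F$ and men with $S>\tau_M$, where the two expected counts are equal. We write $p_h$ for the expected share of women among hires.

### 3.2 Theoretical results

#### 3.2.1 Effects on hire diversity

> **Proposition 1.** For every manager and every target $x$, there is a lottery over at most $n$ orders under which $\Pr(i\in T)=x_i$ for every candidate $i$.

The proof is in Appendix A.2. Whatever the manager does, the first $j$ candidates fill at least the first $c_j$ positions. So they receive at least their combined target in expectation. Any group that would otherwise fall short can therefore be protected by showing it early. A separation argument shows that one lottery protects all groups at once.

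The lottery depends on the manager. For the failure of equal selection, a single order that uses neither gender nor the value of $\theta$ is enough.

> **Proposition 2.** In the baseline Gaussian model with equal selection, condition only on the shortlist size $n>m$. Set $x_i=m/n$ and show the candidates in increasing order of screening score.
>
> (a) If the manager's decisions are independent of gender given the screening scores, then $p_h\ge 1/2$.
>
> (b) For the score-maximizing manager and every $\theta\in[0,1)$, we have $\;1/2\le p_h\le 1/2+6/\sqrt m$.

The proof is in Appendix A.3. The women with scores below the men's threshold now come first, so their share of the positions opens before the higher-scoring candidates arrive.

#### 3.2.2 Effects on hire quality

Assume that the pairs $(Q_i,H_i)$ are independent and integrable, and that each $H_i$ has a continuous distribution function $F_i$. Let $v_i(h)=E[Q_i\mid H_i=h]$. These functions may differ across candidates, so the manager may be biased in a different way about each one.

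Let $\mathrm{OPT}(x)$ be the highest expected total quality of any rule that sees all scores, selects the hires itself, and has hiring probabilities $x$. Every hard policy is bounded by this benchmark at its own vector $x$. Define *cutoffs* $t_i$ by $\Pr(H_i>t_i)=x_i$, and let

$$A=\{i:H_i>t_i\},\qquad R=\sum_{i\in T\triangle A}|H_i-t_i|.$$

Here $A$ is the set hired by the hard policy with these cutoffs. The *regret* $R$ weights each departure from that policy by its size. We use either of two conditions, each with its own error term $\varepsilon$.

| Condition | Assumption | $\varepsilon$ |
|---|---|---|
| (B) Bounded scores | All scores and cutoffs lie in an interval of length $\Delta$. | $3\Delta\,m^{1/2}$ |
| (N) Noisy scores | Each $H_i$ has a continuous positive density $f_i\ge F_i(1-F_i)/s$ on $\mathbb R$. All medians and cutoffs lie in an interval of length $\Delta$. | $(15\Delta+52s)\,m^{1/3}$ |

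Gaussian scores with standard deviations at most $\sigma$ satisfy the density bound in (N) with $s=2\sigma$.

> **Proposition 3.** Suppose that the manager is score-maximizing and that (B) or (N) holds.
>
> (a) For every order, $\;E\sum_{i\in T}H_i\ge E\sum_{i\in A}H_i-\varepsilon$.
>
> (b) Under the lottery of Proposition 1, $E[R]\le\varepsilon$. The same holds for the single order of increasing cutoffs. In both cases, if the scores have densities at most $\bar f$, then $E|T\triangle A|\le2\sqrt{\bar f n\varepsilon}$.
>
> (c) If every $v_i$ is nondecreasing and $L$-Lipschitz, the lottery meets the target exactly and
> $$E\sum_{i\in T}Q_i\ \ge\ \mathrm{OPT}(x)-L\varepsilon .$$

The proof is in Appendix A.4. For intuition, show the candidates in order of increasing cutoff. Positions open at the rate at which candidates who clear their own cutoffs arrive. The score needed to get hired therefore rises over time, and it is close to $t_i$ when candidate $i$ appears. The manager applies a single ranking throughout, yet each candidate faces nearly the standard that the hard policy would set.

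Under (N), with $\Delta,s,\bar f$ fixed and $n=O(m)$, part (b) says that the two policies disagree on only $O(m^{2/3})$ people on average. So the lottery does not meet its target by averaging very unbalanced outcomes.

> **Corollary.** Consider the Gaussian model with arbitrary gender differences, and suppose that $|\theta|<1$ and $\theta^H>\theta\,\theta^S$ within each gender. Take any shortlist with more than $m/2$ candidates of each gender. A lottery over rolling shortlists attains $p_h=1/2$ exactly, with expected quality per hire within
> $$C\big(1+\max_i|S_i|+\sqrt{\log n}\big)\,m^{-2/3}$$
> of the best rule that sees both scores and hires $m/2$ of each gender in expectation. The constant $C$ depends only on the model parameters.

The inequality $\theta^H>\theta\theta^S$ says that a higher manager score is good news given the screening score.

For ordinary quotas there is an exact comparison, which needs neither independence nor large $m$. Partition the shortlist into $G$ groups. A *quota* requires the manager to hire the $m_g$ highest scorers of each group $g$, where $\sum_g m_g=m$. A *block schedule* shows the groups one after another and opens $m_g$ positions after group $g$.

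> **Proposition 4.** Let the scores have any integrable joint distribution, and let the manager be score-maximizing. Some lottery over at most $G$ block schedules hires $m_g$ members of each group in expectation. In every realization and for every $k$, its $k$th-highest hired score is at least that under the quota. If $E[Q_i\mid\text{all scores}]=aH_i+\beta_{g(i)}$ with $a\ge0$, its expected quality is at least that of the quota.

The proof is in Appendix A.5. The quota's hires remain available under every block schedule, and the lottery cancels the group biases.

#### 3.2.3 Limits of shortlists and quotas

A *matroid constraint* requires the hires to form a basis of a matroid chosen before the interviews. The manager then takes the basis of highest total score. Examples include static shortlists, exact headcounts for disjoint groups, and caps on nested groups. By Lemma 2 in the appendix, every schedule is also an example.

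> **Proposition 5.** Let $n=2m$, let the $H_i$ be independent standard normals, and set
> $$t_i=\frac{i-m-1/2}{n},\qquad v_i(h)=h-t_i .$$
> Let $x$ be the target with these cutoffs. Measure loss in expected total quality against $\mathrm{OPT}(x)$.
>
> (a) Every lottery over matroid constraints loses at least $m^{1/3}/200$.
>
> (b) Every lottery over static shortlists drawn from these candidates loses at least $m/7000$.
>
> (c) A planner who sees the scores and must hire exactly $m$ people can lose as little as $O(1+\log m)$.
>
> None of these policies is required to meet the target.

The proof is in Appendix A.6. Condition (N) holds here with $\Delta=1$ and $s=2$. Rolling shortlists therefore reduce the loss from order $m$ to order $m^{1/3}$, and no headcount quota of the kinds above improves on that order. Part (c) shows that the remaining loss is not caused by the fixed number of positions.

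The idea behind (a) is that each candidate's hiring bar is the score of some rival. If few people can be that rival, the bar is noisy. If many can, the bar is shared by people whose cutoffs should differ.

### 3.3 Implications for Algorithm Design

#### 3.3.1 A known manager

When the score distributions are known, Proposition 3(b) gives an explicit design. First compute the cutoffs that the firm would impose if it could. Then show the candidates with the lowest cutoffs first.

In the baseline Gaussian model, $E[Q\mid S,H]=\beta_SS+\beta_HH$, where $\beta_S=(\theta^S-\theta\theta^H)/(1-\theta^2)$. Suppose $\beta_H>0$. Within a gender, the optimal cutoff is a constant minus $(\beta_S/\beta_H)S_i$. So high screening scores go first when $\theta^S>\theta\theta^H$. They go last when the inequality is reversed, which is the excessive agreement identified by Parasurama and Ipeirotis (2026).

#### 3.3.2 An unknown, adaptive manager

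Now suppose that hiring takes place over $K$ seasons. Each has $m$ positions, a new shortlist and its own target. The sequence of shortlists and targets is exogenous. If it is random, our assumptions are conditional on it and expectations average over it.

Each candidate has an attribute vector $z_i$ in a Hilbert space, with $\|z_i\|\le1$. Its coordinates may include overlapping group indicators and screening scores. The algorithm keeps a *ledger* of what it is owed, starting from $\Lambda_0=0$. In season $k$ it does the following:

1. Show the candidates in decreasing order of $\langle\Lambda_{k-1},z_i\rangle$, at the proportional pace with a fresh draw of $U$.
2. Set $\Lambda_k=\Lambda_{k-1}+\sum_i(x_i-\mathbf 1\{i\in T\})\,z_i$.

> **Proposition 6.** (a) For every strategy of the manager, $E\|\Lambda_K\|^2\le4m^2K$. Thus the average attributes of the hires are within $2/\sqrt K$ of their target in root mean square.
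>
> (b) Suppose that scores are independent across candidates and seasons, and that each season satisfies (B) or (N) with error term at most $\varepsilon$. Let $v_i(h)=ah-\langle\beta,z_i\rangle$ with $a\ge0$. Let the manager's payoff from hiring $i$ be $Q_i+\langle\gamma,z_i\rangle$, and suppose that her scores are her only private information about quality. If her strategy gives her at least the expected total payoff of score-maximizing, then expected quality per hire is at least the average of $\mathrm{OPT}(x)/m$ over the seasons, minus
> $$\frac{a\varepsilon}{m}+\frac{2\|\beta\|+4\|\gamma\|}{\sqrt K}.$$

The proof is in Appendix A.7. Given the targets, the algorithm needs no knowledge of $a$, $\beta$, $\gamma$ or the score distributions. The manager may draw inferences from the order, discount candidates she believes were favored, or hire today in order to influence tomorrow's ledger.

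## 4 Discussion and Conclusion

A screener that controls timing can reproduce the hiring probabilities of any hard policy, at a cost per hire that vanishes as the number of positions grows. This has three implications.

- Human–algorithm agreement limits static shortlists. It does not limit soft policies in general, so a firm need not change its screening scores to reach parity.
- Many overlapping diversity goals can be handled by one order, with a quality bound that does not depend on their number.
- An audit of shortlist composition can miss what determines the hires. A balanced shortlist is compatible with any hiring probabilities, including discriminatory ones, so audits should record when candidates were shown.

### Limitations and Future Directions

The manager must fill a position when it opens, and candidates must remain available. Early positions are filled from part of the shortlist, so against a strongly biased manager the policy acts like a reserve. We make no claim about its legal status.

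Propositions 1, 2(a) and 4 have no error term and hold for every $m$. The bounds in Proposition 3 have large constants and are informative only for high-volume hiring. We have not tested the policy on data.

The lower bound does not cover schedules revised after each hire. Nor does it cover non-matroid contracts, such as Frankel's (2021) minimum average test score. Whether revising the schedule can beat $m^{1/3}$ remains open.

## Appendix A: Proofs

### A.1 Setup, Definitions, and Key Identities

When an order is fixed, we number the candidates in that order and write $[j]=\{1,\dots,j\}$. A candidate is *waiting* if shown and not yet hired. We write $\phi$ and $\Phi$ for the standard normal density and distribution function.

Every schedule forces

$$|T|=m,\qquad |T\cap[j]|\ge c_j\quad\text{for all }j. \tag{1}$$

The proportional pace satisfies $E c_j=X_j$, $\,c_j<X_j+1$ and $|(c_k-c_j)-(X_k-X_j)|<1$. At step $j$ it opens one position with probability $x_j$, and otherwise none. Finally, for $r,y\in\mathbb R^n$ with $\sum_i y_i=\sum_i x_i$, summation by parts gives

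$$\sum_i r_i(y_i-x_i)=\sum_{j<n}(r_j-r_{j+1})\sum_{i\le j}(y_i-x_i). \tag{2}$$

**Lemma 1.** Let $x\in\mathbb R^d$. For each order $\pi$ of the coordinates, let $y^\pi$ have the same total as $x$, and let its prefix sums along $\pi$ be at least those of $x$. Then $x$ is a convex combination of at most $d$ of the vectors $y^\pi$.

*Proof.* If $x$ is outside their convex hull, some $r$ has $\langle r,y^\pi-x\rangle<0$ for all $\pi$. When $\pi$ sorts $r$ in decreasing order, this contradicts (2). The vectors lie in an affine space of dimension $d-1$, so Carathéodory's theorem gives the count. ∎

**Lemma 2.** Fix a schedule and the score-maximizing manager. For every $h$, the set $W=\{i:H_i>h\}$ satisfies

$$|T\cap W|=\min_{0\le j\le n}\big(|W\cap[j]|+m-c_j\big). \tag{3}$$

Moreover, no set satisfying (1) contains more members of $W$.

*Proof.* A set satisfying (1) has at most $m-c_j$ members outside $[j]$. This gives the upper bound for every such set.

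Now let $j\ge0$ be the last step after which nobody in $W$ is waiting. All of $W\cap[j]$ has been hired by then. After each later step someone in $W$ is still waiting, so all $m-c_j$ later hires come from $W$. Thus $T$ attains the bound. ∎

The sets satisfying (1) are the bases of a transversal matroid, in which a position can be matched to any candidate shown by the time it opens. Lemma 2 shows that $T$ is a basis of highest total score.

**Lemma 3.** Let $\zeta_1,\zeta_2,\dots$ be finitely many independent variables with mean zero, $|\zeta_i|\le1$ and variances $w_i$. The maxima below include the empty sum.

(a) $E\max_k\sum_{i\le k}\zeta_i\le2\big(\sum_iw_i\big)^{1/2}$.

(b) If $0<\eta\le1$ and $d_i\ge\eta w_i$ for all $i$, then $E\max_k\sum_{i\le k}(\zeta_i-d_i/2)\le2/\eta$.

*Proof.* Part (a) follows from Doob's $L^2$ inequality. For (b), let $\lambda=\eta/2$. Since $e^u\le1+u+u^2$ for $|u|\le1$, we have $Ee^{\lambda\zeta_i}\le e^{\lambda^2w_i}\le e^{\lambda d_i/2}$. So $\exp\big(\lambda\sum_{i\le k}(\zeta_i-d_i/2)\big)$ is a nonnegative supermartingale starting at 1. By Ville's inequality, the maximum in (b) exceeds $u$ with probability at most $e^{-\lambda u}$. Integrate over $u\ge0$. ∎

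### A.2 Proof of Proposition 1

Let $y^\pi$ be the vector of hiring probabilities under order $\pi$. It sums to $m$. By (1) and $Ec_j=X_j$, its prefix sums along $\pi$ are at least those of $x$. Lemma 1 gives the lottery. ∎

### A.3 Proof of Proposition 2

**1. Reduce to one prefix.** Each shortlisted candidate is a woman with probability $1/2$. Condition on the screening scores, and let $j$ be the number of them that are at most $\tau_M$. The first $j$ candidates are women. Each later candidate is a woman with probability $p_a$. Averaging over the screening scores gives $E[p_am+(1-p_a)X_j]=m/2$.

Since decisions are conditionally independent of gender, we also have $mp_h=E[p_am+(1-p_a)|T\cap[j]|]$. Therefore

$$m\,(p_h-1/2)=(1-p_a)\,E\big[|T\cap[j]|-c_j\big].$$

By (1), this proves (a). It also proves the lower bound in (b), because in the baseline model $H$ is independent of gender given $S$.

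**2. Bound the late hires from that prefix.** The quantity $|T\cap[j]|-c_j$ counts the members of $[j]$ hired after step $j$. It is zero unless $0<j<n$. Given the screening scores, the cutoffs

$$t_i=\theta S_i+\sqrt{1-\theta^2}\,\Phi^{-1}(1-m/n)$$

are nondecreasing in $i$. So $W=\{i:H_i>t_j\}$ satisfies $W\cap[j]\subseteq A$ and $A\setminus[j]\subseteq W$.

*Late hires in $W$.* These candidates were waiting after step $j$. Let $k\le j$ be the last step up to $j$ after which nobody in $W$ was waiting. All positions in steps $k+1,\dots,j$ went to $W\cap(k,j]$. So at most $|A\cap(k,j]|-(c_j-c_k)$ members of $W$ were waiting after step $j$.

*Late hires outside $W$.* If there are any, let $k>j$ be the last step at which someone outside $W$ is hired. All of $W\cap(j,k]$ was hired in steps $j+1,\dots,k$. So there are at most $(c_k-c_j)-|A\cap(j,k]|$ such hires.

Each of the two bounds is at most 1 plus a maximal partial sum of the variables $\pm(\mathbf 1\{i\in A\}-x_i)$, read outward from $j$. By Lemma 3(a), each has expectation at most $1+2\sqrt m$. Their sum is at most $6\sqrt m$. ∎

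### A.4 Proof of Proposition 3 and the Corollary

**1. Decompose the loss by score level.** Fix any order. Let $W_h=\{i:H_i>h\}$ and $p_i=p_i(h)=1-F_i(h)$, and define

$$\ell(h)=E|A\cap W_h|-E|T\cap W_h|=\sum_i\min(p_i,x_i)-E|T\cap W_h|.$$

Write $H_i=\int(\mathbf 1\{H_i>h\}-\mathbf 1\{h<0\})\,dh$ and use $E|A|=m=|T|$. This gives

$$E\sum_{i\in A}H_i-E\sum_{i\in T}H_i=\int_{\mathbb R}\ell(h)\,dh. \tag{4}$$

By (3) and $c_j<X_j+1$,

$$|T\cap W_h|\ge\min_j\Big(|W_h\cap[j]|+\sum_{i>j}x_i\Big)-1. \tag{5}$$

**2. Bounded scores.** Substitute $|W_h\cap[j]|\ge|A\cap W_h|-|A\setminus[j]|$ in (5). By Lemma 3(a),

$$\ell(h)\le1+E\max_j\sum_{i>j}(\mathbf 1\{i\in A\}-x_i)\le1+2\sqrt m\le3\sqrt m .$$

Under (B), $\ell$ vanishes outside an interval of length $\Delta$. This proves (a) in that case.

**3. Find a drift that is present in every order.** Assume (N) and fix $h$. Put $\zeta_i=\mathbf 1\{H_i>h\}-p_i$, $\,w_i=p_i(1-p_i)$ and $d_i=|p_i-x_i|$. Let

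$$M_j=\sum_{i\le j}\zeta_i,\qquad D_j=\sum_{i\le j}(p_i-x_i)_++\sum_{i>j}(x_i-p_i)_+ .$$

Then (5) gives $\ell(h)\le1+E\max_j(-M_j-D_j)$. For $j<k$,

$$D_j+D_k\ \ge\ \sum_{j<i\le k}\big[(x_i-p_i)_++(p_i-x_i)_+\big]=\sum_{j<i\le k}d_i .$$

Let $j^*$ minimize the deterministic sequence $D_j$. Since $2D_j\ge D_j+D_{j^*}$, each $D_j$ is at least half the sum of the $d_i$ between $j$ and $j^*$. As $EM_{j^*}=0$, we obtain

$$\ell(h)\le1+E\max_{j\ge j^*}\sum_{j^*<i\le j}\Big(-\zeta_i-\frac{d_i}2\Big)+E\max_{j\le j^*}\sum_{j<i\le j^*}\Big(\zeta_i-\frac{d_i}2\Big). \tag{6}$$

**4. Separate the candidates with little drift.** Fix $0<\eta\le1/2$ and call $i$ *close* if $d_i<\eta w_i$. A close candidate has $x_i>p_i/2$, and hence $w_i\le2x_i$.

For a close candidate we also have $u(1-u)\ge w_i-d_i>w_i/2$ for all $u$ between $p_i$ and $x_i$. So the log-odds of $p_i(h)$ and of $x_i=p_i(t_i)$ differ by less than $2\eta$. By (N), the log-odds of $p_i(h)$ decrease in $h$ at rate at least $1/s$. Therefore $|h-t_i|<2\eta s$.

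Bound each maximum in (6) by the maximum for its close terms plus the maximum for its other terms. For the close terms, drop the drift and use Lemma 3(a). For the others, use Lemma 3(b). This yields

$$\ell(h)\le1+\frac4\eta+4\sqrt{2N_\eta(h)},\qquad\text{where } N_\eta(h)=\sum_ix_i\,\mathbf 1\{|h-t_i|<2\eta s\}. \tag{7}$$

**5. Integrate over the central levels.** Let $[h_-,h_+]$ be the interval in (N), and let $I=[h_--s,\,h_++s]$. On $I$ take $\eta=m^{-1/3}/2$. Then

$$\int N_\eta(h)\,dh=4\eta sm=2sm^{2/3}\le|I|\,m^{2/3}.$$

By (7) and the Cauchy–Schwarz inequality,

$$\int_I\ell(h)\,dh\le(9+4\sqrt2)\,|I|\,m^{1/3}\le(15\Delta+30s)\,m^{1/3}.$$

**6. Integrate over the tails.** Let $h$ lie at distance $u>s$ from $[h_-,h_+]$. Taking $\eta=1/2$ in (7) gives $\ell(h)\le9$. There is also an exponential bound on each side.

- Let $h=h_++u$. We have $p_i(h_+)\le\min(x_i,1/2)$, so the bound on the log-odds gives $p_i(h)\le2x_ie^{-u/s}$. Thus $\ell(h)\le2me^{-u/s}$.
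- Let $h=h_--u$. We have $F_i(h_-)\le1/2$, so $F_i(h)\le e^{-u/s}$. A position opened at step $j$ goes to someone scoring at least $H_j$. Thus $\ell(h)\le E|T\setminus W_h|\le\sum_jx_jF_j(h)\le me^{-u/s}$.

Using $\ln m\le(3/e)m^{1/3}$, each tail contributes at most

$$\int_s^\infty\min(9,\,2me^{-u/s})\,du\le9s\ln m+2s/e\le11s\,m^{1/3}.$$

Together with Step 5 and (4), this proves (a) under (N).

**7. Regret.** Let $y_i=\Pr(i\in T)$. Since $R=\sum_{i\in A}(H_i-t_i)-\sum_{i\in T}(H_i-t_i)$, part (a) gives

$$E[R]\le\varepsilon+\sum_it_i(y_i-x_i)$$

for any order, and hence for any lottery over orders. The last sum is zero under the lottery of Proposition 1. For increasing cutoffs it is nonpositive, by (1) and (2) with $r=-t$.

Next let $q_i=\Pr(i\in T\triangle A)$. If the densities are at most $\bar f$, candidate $i$ contributes at least $\int_0^\infty(q_i-2\bar fu)_+\,du=q_i^2/(4\bar f)$ to $E[R]$. The Cauchy–Schwarz inequality gives $\sum_iq_i\le2\sqrt{\bar fn\varepsilon}$. This proves (b).

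**8. Quality.** Let $T'$ be the hires of any rule that sees the scores and has hiring probabilities $x$. Then

$$E\sum_{i\in A}Q_i-E\sum_{i\in T'}Q_i=\sum_iE\Big[\big(\mathbf 1\{i\in A\}-\mathbf 1\{i\in T'\}\big)\big(v_i(H_i)-v_i(t_i)\big)\Big].$$

Every term is nonnegative because $v_i$ is nondecreasing. So $A$ attains $\mathrm{OPT}(x)$. For $T'=T$, the right side is at most $L\,E[R]\le L\varepsilon$. This proves (c). ∎

**Proof of the Corollary.** Given genders and screening scores, the $H_i$ are independent Gaussians with variances in $(0,1]$. Each $v_i$ is affine with slope $(\theta^H-\theta\theta^S)/(1-\theta^2)>0$, evaluated at the parameters of $i$'s gender.

For each gender $g$, choose $\lambda_g$ so that $\sum_{i\in g}\Pr(v_i(H_i)>\lambda_g)=m/2$. Hiring $i$ exactly when $v_i(H_i)>\lambda_{g(i)}$ maximizes the sum of $v_i(H_i)-\lambda_{g(i)}$ over the hires in every realization. It is therefore optimal among rules that hire $m/2$ of each gender in expectation. Let $x$ be its hiring probabilities, so that $t_i=v_i^{-1}(\lambda_{g(i)})$.

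Within each gender, the average of the $x_i$ lies in $[1/(2n),\,1-1/(2n)]$. The variables $v_i(H_i)$ are Gaussian with means $O(1+\max_i|S_i|)$ and a variance fixed by the model. Hence $|\lambda_g|=O(1+\max_i|S_i|+\sqrt{\log n})$. So (N) holds with $s=2$ and $\Delta$ of that order. Apply Proposition 3(c) and divide by $m$. ∎

### A.5 Proof of Proposition 4

By (1), under each block schedule every initial run of groups receives at least the sum of its quotas. Lemma 1, applied to the expected group counts, gives the lottery.

The quota's hires satisfy (1) under every block schedule. By Lemma 2, $T$ has at least as many scores above every level $h$ as the quota does. This is the claim about the $k$th-highest score, and it implies that $T$ has at least as high a total score. The expected sum of $\beta_{g(i)}$ over the hires is $\sum_gm_g\beta_g$ under both policies. The claim about quality follows. ∎

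### A.6 Proof of Proposition 5

The cutoffs are symmetric about zero and satisfy $|t_i|<1/2$. So the probabilities $x_i=1-\Phi(t_i)$ sum to $m$. Because $v_i(H_i)=H_i-t_i$, the loss of any policy equals its expected regret $\bar R=E[R]$. In (a) and (b) it suffices to treat a single constraint, since a lottery averages the losses.

**Part (a).** Fix a matroid with closure operator $\operatorname{cl}$. Scores are almost surely distinct. The best basis is then unique and is found by the greedy algorithm: it contains $i$ exactly when $i$ is not spanned by the candidates with higher scores (Edmonds 1971).

**1. Bars and rivals.** Fix all scores except $H_i$. There is a *bar* $b_i\in[-\infty,\infty]$ such that $i\in T$ exactly when $H_i>b_i$. The set $T$ is constant on each side of the bar, since $H_i$ does not affect comparisons between two bases that both contain $i$ or both omit it.

A finite bar equals $H_j$ for a unique *rival* $j=\rho(i)$, characterized by

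$$i\in\operatorname{cl}(B\cup\{j\})\setminus\operatorname{cl}(B),\qquad B=\{k\ne i,j:H_k>h\}, \tag{8}$$

at $h=H_j$. By the exchange property, condition (8) at a fixed $h$ is symmetric in $i$ and $j$. When $H_i$ is just above or just below $H_j$, the greedy algorithm takes the higher of the two and rejects the other. It reaches the same span either way. So crossing the bar exchanges $i$ with $\rho(i)$ and changes nothing else.

Let $P_{ij}(h)=P_{ji}(h)$ be the probability of (8). For $i\ne j$ and every function $g\ge0$,

$$E\big[g(b_i)\,\phi(b_i)\,\mathbf 1\{\rho(i)=j\}\big]=\int g(h)\,\phi(h)^2P_{ij}(h)\,dh. \tag{9}$$

Write $\kappa_{ij}=\kappa_{ji}$ for this quantity when $g=1$.

**2. Regret controls the bars.** Let $e_i=\Phi(b_i)-\Phi(t_i)$. Given the other scores, candidate $i$'s expected regret is

$$r_i=\int_{t_i}^{b_i}(u-t_i)\,\phi(u)\,du,$$

and $\bar R=\sum_iEr_i$. We have $|u-t_i|\ge|\Phi(u)-\Phi(t_i)|/\phi(0)$. We also have $\phi(u)\ge e^{-1/8}\phi(b_i)$ for $u$ between $t_i$ and $b_i$. These two facts give

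$$r_i\ge e_i^2\qquad\text{and, for finite }b_i,\qquad r_i\ge\tfrac13\,\phi(b_i)(b_i-t_i)^2. \tag{10}$$

**3. Rivals have similar cutoffs.** Use $(t_i-t_j)^2\le2(h-t_i)^2+2(h-t_j)^2$ under the integral in (9). By symmetry and (10),

$$\sum_{i\ne j}\kappa_{ij}(t_i-t_j)^2\le4\sum_iE\big[\phi(b_i)(b_i-t_i)^2\,\mathbf 1\{b_i\text{ finite}\}\big]\le12\bar R. \tag{11}$$

**4. No rival has much influence.** We compute $E[H_j\mathbf 1\{i\in T\}]$ for $j\ne i$ in two ways.

First condition on all scores except $H_j$. By Step 1, $\mathbf 1\{i\in T\}$ is a constant minus $\mathbf 1\{\rho(j)=i\}\mathbf 1\{H_j>b_j\}$. Since $E[H_j\mathbf 1\{H_j>b\}]=\phi(b)$, the expectation is $-\kappa_{ji}$.

Next condition on all scores except $H_i$. The expectation is $E[H_j(1-\Phi(b_i))]=-E[e_iH_j]$.

Hence $\kappa_{ij}=E[e_iH_j]$. The $H_j$ are orthonormal, so Bessel's inequality and (10) give

$$\sum_{i\ne j}\kappa_{ij}^2\le\sum_iEe_i^2\le\bar R. \tag{12}$$

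**5. Total influence is large.** If $|b_i|>1$, then $|e_i|\ge\Phi(1)-\Phi(1/2)>1/7$. So $\Pr(|b_i|>1)\le49\,Er_i$. With $\phi(\pm\infty)=0$ and $\phi(1)>0.24$,

$$\sum_{i\ne j}\kappa_{ij}=\sum_iE\phi(b_i)\ge0.24\,(n-49\bar R). \tag{13}$$

**6. Combine.** At most $2n^{5/3}$ ordered pairs have $0<|i-j|\le n^{2/3}$. Bound their contribution to (13) using (12) and the Cauchy–Schwarz inequality. All other pairs have $|t_i-t_j|>n^{-1/3}$, so (11) bounds theirs. Thus

$$0.24\,(n-49\bar R)\le\sqrt{2n^{5/3}\bar R}+12\,n^{2/3}\bar R .$$

Writing $\bar R=\alpha n^{1/3}$ and dividing by $n$ gives $0.24\le\sqrt{2\alpha}+24\alpha$. This forces $\alpha>1/200$.

**Part (b).** The sets $\{i:t_i\le-1/4\}$ and $\{i:t_i\ge1/4\}$ have the same size $N\ge m/2$. Let $Y$ count the members of the first set with $H_i\in(-1/8,0)$. Let $Y'$ count the members of the second set who are either shortlisted with $H_i\in(0,1/8)$, or not shortlisted with $H_i>5/8$.

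If the lowest hired score is nonnegative, everyone counted by $Y$ is in $T\triangle A$. Otherwise everyone counted by $Y'$ is. Each such candidate adds at least $1/8$ to the regret, so

$$R\ge\frac{\min(Y,Y')}{8}\ge\frac{YY'}{8N}.$$

The two counts are independent. Each has mean at least $qN$, where $q=\Phi(1/8)-1/2>0.049$. Hence $\bar R\ge q^2m/16>m/7000$.

**Part (c).** Hire the $m$ highest values of $H_i-t_i$, and let $Y_u=|\{i:H_i-t_i>u\}|$. By the symmetry of the instance,

$$\bar R=2\int_0^\infty E(Y_u-m)_+\,du .$$

We have $\operatorname{Var}Y_u\le EY_u\le2m(1-\Phi(u-1/2))$ and $m-EY_u\ge2m\,\phi(3/2)\min(u,1)$. The integrand is at most $\sqrt{\operatorname{Var}Y_u}$, and also at most $\operatorname{Var}Y_u/(m-EY_u)$. Use the first bound for $u\le m^{-1/2}$ and the second for larger $u$. The integral is $O(1+\log m)$. ∎

### A.7 Proof of Proposition 6

**1. The ledger has no outward drift.** In season $k$, the numbers $r_i=\langle\Lambda_{k-1},z_i\rangle$ are nonincreasing along the order. By (1) and (2), whatever the manager does,

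$$\langle\Lambda_{k-1},\Lambda_k-\Lambda_{k-1}\rangle\le\sum_{j<n}(r_j-r_{j+1})(X_j-c_j).$$

The right side has mean zero given the earlier seasons, because $U$ is drawn afresh. Also $\|\Lambda_k-\Lambda_{k-1}\|\le2m$. Hence $E\|\Lambda_k\|^2\le E\|\Lambda_{k-1}\|^2+4m^2$. This proves (a), and it shows that $\|E\Lambda_K\|\le2m\sqrt K$ under every strategy.

**2. The score-maximizing strategy.** Each season's order is independent of that season's scores, so Proposition 3(a) applies in each season. With sums running over all seasons,

$$E\sum_{i\in T}Q_i=a\,E\sum_{i\in T}H_i-E\sum_ix_i\langle\beta,z_i\rangle+\langle\beta,E\Lambda_K\rangle .$$

In each season, $\mathrm{OPT}(x)=aE\sum_{i\in A}H_i-\sum_ix_i\langle\beta,z_i\rangle$. So expected total quality falls short of the sum of the benchmarks by at most $Ka\varepsilon+2m\sqrt K\,\|\beta\|$.

**3. Any better strategy for the manager.** Under any strategy, her expected payoff is expected quality plus

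$$E\sum_ix_i\langle\gamma,z_i\rangle-\langle\gamma,E\Lambda_K\rangle .$$

By Step 1, this extra term differs between any two strategies by at most $4m\sqrt K\,\|\gamma\|$. A strategy that she weakly prefers to score-maximizing therefore lowers expected quality by at most that amount. Add the loss from Step 2 and divide by $mK$. ∎
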